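\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathrm{Beta}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\title{Inconsistency of the Optimistic Knowledge Gradient\\ in Crowd Labeling with Heterogeneous Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowd labeling systems often learn labels and worker reliabilities together, and use the running estimates to decide whom to ask next. The optimistic knowledge gradient policy of Chen, Lin and Zhou does this with closed-form moment matching. They proved its consistency for noiseless workers and left the case of heterogeneous workers open. We give a negative answer. Take a correctly specified model with their default priors and an unlimited worker pool, in which plain majority vote is consistent. For any number $K\ge2$ of instances, with positive probability the policy has every instance labeled by infinitely many workers, becomes certain of every label, and converges to a labeling that is neither the truth nor its inversion. If the instances are sufficiently ambiguous, every such labeling is a possible limit. In contrast, we prove that the same policy with the exact posterior is consistent. For finite pools, we exhibit a second failure in which learning stops altogether.
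\end{abstract}

\section{Introduction}

Many machine learning datasets are labeled by paid crowd workers. Some instances are ambiguous and some workers are unreliable, and the requester initially knows neither which instances nor which workers these are. An adaptive labeling system therefore repeats two steps:
\begin{enumerate}
\item Send an instance whose label is in doubt to a worker who appears reliable;
\item Use the answer to revise the beliefs about both the instance and the worker.
\end{enumerate}

Chen, Lin and Zhou \cite{CLZ} cast this process as a Bayesian Markov decision process and introduced the \emph{optimistic knowledge gradient} (Opt-KG) policy. For noiseless workers they proved that it is consistent: almost surely, all labels are eventually correct. With heterogeneous workers the posterior couples all the unknowns, so their policy keeps one Beta distribution per instance and per worker and updates it by moment matching. The consistency of this policy is the first open problem in their conclusion. Behind it is a basic question about adaptive data collection: \emph{If approximate beliefs decide which sources are consulted, does enough data still lead to the truth?}

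One obstruction is easy to see. With finitely many workers, no policy can distinguish a labeling from its inversion with certainty, because all the workers could be inverted as well. This leaves two meaningful versions of the problem. One can let the pool be unlimited, which removes the obstruction, or one can ask for the labels only up to inversion.

We show that Opt-KG is inconsistent even when both allowances are made. It can enter a cycle in which good workers reinforce its correct labels and bad workers reinforce its wrong labels. A worker who starts to contradict a current label loses trust and is dismissed before the label can change. The policy keeps sampling every instance and keeps recruiting new workers, yet its confidence in the wrong labels tends to one. Most of our work goes into proving that the random fluctuations of this cycle can stay under control forever.

Our contributions are the following: (1) Opt-KG with the exact posterior is consistent in an unlimited pool; (2) Opt-KG with moment matching is not, even up to inversion, for any $K\ge2$, any Beta priors on the instances, and a family of worker priors that includes the default in \cite{CLZ}; (3) in a finite pool, there are priors under which it fails up to inversion with probability above $0.2$ at every budget.

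Section \ref{sec:model} describes the model. Sections \ref{sec:exact} and \ref{sec:mm} treat the exact and the approximate posterior. Section \ref{sec:related} reviews related work and Section \ref{sec:concl} concludes. The main proofs are in the appendix.

\section{Binary Labeling with Heterogeneous Workers}
\label{sec:model}

We use the model of \cite[Section 5]{CLZ}. Instance $i\in\{1,\dots,K\}$ has a soft label $\theta_i\sim\B(a_i^0,b_i^0)$. Each of $M$ workers has a reliability $\rho_j\sim\B(c_j^0,d_j^0)$. These variables are independent. Put
\[
u_i=2\theta_i-1,\qquad v_j=2\rho_j-1,\qquad H^*=\{i:u_i\ge0\}.
\]
At stage $t=0,1,\dots$, a policy uses the history $\calF_t$ to choose an instance $i_t$ and a worker $j_t$. It receives a label $z\in\{-1,1\}$ with
\begin{equation}\label{eq:lik}
\Pr(z\mid u,v,\calF_t)=\tfrac12\,(1+z\,u_{i_t}v_{j_t}).
\end{equation}
As in \cite{CLZ}, every pair is available at every stage. After $T$ stages the policy reports a positive set $H_T$. It is \emph{consistent} if almost surely $H_T=H^*$ for all large $T$. It is \emph{consistent up to inversion} if almost surely $H_T\in\{H^*,(H^*)^c\}$ for all large $T$.

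\subsection{Why we need an unlimited pool}

The likelihood \eqref{eq:lik} is invariant under $(u,v)\mapsto(-u,-v)$. This is the familiar label-switching symmetry of the Dawid--Skene model \cite{DS}. If $M<\infty$ and $\pi$ is the prior density, it implies that every policy satisfies
\[
\Pr(H_T\ne H^*)\ \ge\ \tfrac12\int\min\{\pi(u,v),\pi(-u,-v)\}\,du\,dv\ >\ 0\qquad\text{for all }T.
\]

By an \emph{unlimited pool} we mean $M=\infty$, with a common worker prior $\B(c^0,d^0)$ such that
\[
y_0\doteq\E v_j=\frac{c^0-d^0}{c^0+d^0}>0 .
\]
Here consistency is easy to achieve. If each label comes from a new worker, the labels of instance $i$ are i.i.d.\ with mean $u_iy_0$ given $u_i$. So round-robin allocation with majority vote is consistent.

\section{Opt-KG with the Exact Posterior}
\label{sec:exact}

Let $P_i^t=\Pr(u_i\ge0\mid\calF_t)$ and $h(p)=\max(p,1-p)$. Let $P_i^t(j,z)$ be the value that $P_i^t$ would take after worker $j$ gave label $z$ to instance $i$. Opt-KG chooses the pair that maximizes
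\begin{equation}\label{eq:index}
R^+(i,j)=\max_{z=\pm1}h\bigl(P_i^t(j,z)\bigr)-h(P_i^t),
\end{equation}
and reports $H_T=\{i:P_i^T\ge1/2\}$. Throughout the paper, ties go to the smallest worker index and then to the smallest instance index.

\begin{theorem}\label{thm:exact}
In an unlimited pool, Opt-KG with the exact posterior is consistent. This holds for any joint prior on $(u_1,\dots,u_K)$, independent of the workers, under which $0<|u_i|<1$ almost surely.
\end{theorem}

Martingale convergence forces the largest index to zero. On the other hand, a new worker is always available and keeps the index of an unresolved instance away from zero. The details are in the appendix.

\section{Opt-KG with Moment Matching}
\label{sec:mm}

\subsection{The Policy}

Algorithm 2 of \cite{CLZ} maintains a belief $\B(a_i,b_i)$ for each instance and $\B(c_j,d_j)$ for each worker. Write
\[
n_i=a_i+b_i,\qquad x_i=\frac{a_i-b_i}{n_i},\qquad m_j=c_j+d_j,\qquad y_j=\frac{c_j-d_j}{m_j},
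\]
so that $x_i$ and $y_j$ are the believed means of $u_i$ and $v_j$. To \emph{update a belief about $u$ with weight $w$}, multiply its density by $1+wu$, normalize, and take the Beta belief with the same first two moments. After label $z$ on the pair $(i,j)$, the algorithm updates instance $i$ with weight $zy_j$ and worker $j$ with weight $zx_i$.

Pairs are chosen by \eqref{eq:index}, with posterior probabilities replaced by $I(a,b)=\Pr(\B(a,b)\ge1/2)$. The output is $H_T=\{i:x_i\ge0\}$. We call this policy \emph{moment-matching Opt-KG}.

\subsection{Inconsistency in an Unlimited Pool}

\begin{assumption}\label{ass}
The worker prior satisfies $c^0>d^0$ and $(c^0-d^0)^2>c^0+d^0+2$.
\end{assumption}

The prior $\B(4,1)$ recommended in \cite{CLZ} satisfies this assumption. The next theorem is our main result. The true reliabilities in it are drawn from the same prior that the policy uses.

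\begin{theorem}\label{thm:main}
Consider an unlimited pool under Assumption \ref{ass}. There is $u_0>0$, depending only on $(c^0,d^0)$, with the following property. Fix any $K\ge2$, any Beta priors on the instances, any $u$ with $0<|u_i|\le u_0$ for all $i$, and any $H\subset\{1,\dots,K\}$ other than $H^*$ and $(H^*)^c$. Given $u$, with positive probability moment-matching Opt-KG does all of the following:
\begin{enumerate}
\item It has every instance labeled by infinitely many different workers;
\item It becomes certain of every label, that is, $h(I(a_i^T,b_i^T))\to1$ for all $i$;
\item It outputs $H_T=H$ for all large $T$.
\end{enumerate}
\end{theorem}

The condition on $u$ has positive prior probability. Moreover, the first $T$ stages are the same in every pool with $M\ge T$. We thus obtain a statement about large finite pools as well.

\begin{corollary}
Under Assumption \ref{ass}, for any $K\ge2$ and any Beta priors on the instances, there are $p>0$ and $T_0$ such that $\Pr\bigl(H_T\notin\{H^*,(H^*)^c\}\bigr)\ge p$ whenever $T_0\le T\le M\le\infty$.
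\end{corollary}

We explain the mechanism for two instances, of which the first is currently labeled correctly and the second wrongly. In the relevant states, the policy roughly selects the instance in which it has the least confidence. It keeps one worker as long as that worker's $y_j$ is at least $y_0$, and then hires a new one.

Suppose that the confidence in instance 2 lags behind. Good workers contradict its label and are quickly dismissed. Eventually a worker with $v_j<0$ arrives, confirms the label, closes the lag and gains trust. This worker is then sent to instance 1 and contradicts it, until the trust is used up and the worker is dismissed. Now instance 1 lags. A good worker closes that lag, is sent to instance 2, and the cycle repeats. The lag is passed back and forth, and a label can change only if the lag grows as large as the confidence itself.

The proof measures confidence by a function $C$ of the instance's belief and trust by a function $e$ of the worker's belief. Its key is the inequality
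\[
\Delta e\ \le\ \Delta C-\kappa x_i^2,\qquad \kappa>0,
\]
which holds in these states for \emph{both} values of the label. It says that part of the lag is lost in each transfer. We show that this loss controls the random growth of the lag, while the confidence in all instances tends to infinity.

\subsection{Inconsistency in a Finite Pool}

In a finite pool a simpler failure is possible. If $x_i$ and $y_j$ are both near zero, each makes the other's updates small, and both can converge to zero geometrically.

\begin{proposition}\label{prop:finite}
Let $K\ge2$ and $1\le M<\infty$. Give instance 1 the prior $\B(1,1)$ and the other instances $\B(a,a)$. Give worker 1 the prior $\B(1+\epsilon,1)$ and the other workers $\B(1,1)$. If $a$ is large and $\epsilon>0$ is small, then with probability above $0.4$ moment-matching Opt-KG only ever labels instance 1, and $\Pr\bigl(H_T\notin\{H^*,(H^*)^c\}\bigr)>0.2$ for every $T$.
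\end{proposition}

\subsection{Discussions}

The consistency proof for noiseless workers \cite[Theorem 4.2]{CLZ} shows that every instance is labeled infinitely often and then applies the law of large numbers. Both steps break down with heterogeneous workers. Proposition \ref{prop:finite} refutes the first, and Theorem \ref{thm:main} refutes the second.

In an unlimited pool, consistency can be restored by a small audit whose workers are not selected by trust. At each stage $t=k^2$, ask a new worker about the next instance in cyclic order and store the vote separately. Override the policy's output on an instance whenever its $N$ audit votes have a margin above $N^{2/3}$. This costs about $\sqrt T$ labels and is consistent by the law of large numbers.

\section{Related Works}
\label{sec:related}

The closest work is \cite{CLZ}, which supplies the model, the policy and the question. A similar combination of knowledge gradient and moment matching is used for crowdsourced ranking in \cite{CJL}. For homogeneous workers, Hu and Frazier \cite{HF} bound the optimal value and derive an index policy. Karger, Oh and Shah \cite{KOS} and Khetan and Oh \cite{KO} give budget guarantees for other assignment schemes, in which workers are not retained according to their estimated reliability.

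The updates above are a case of assumed density filtering \cite{Opper,Minka}. Chen and Ryzhov \cite{CR} prove consistency for several approximate Bayesian schemes by treating them as stochastic approximation, and Duan et al.\ \cite{Duan} do so for moment matching in a naive Bayes model. On the negative side, Phan, Abbasi-Yadkori and Domke \cite{PAD} construct approximate posteriors under which Thompson sampling has linear regret because it explores too little or too much. Theorem \ref{thm:main} concerns a published approximation, whose beliefs concentrate on a wrong answer although every instance is sampled infinitely often.

The cycle resembles confirmation bias. In models such as \cite{RS,WO}, a bias or a distrust of disagreeing sources is postulated, whereas here it arises from projecting a correct likelihood. The proof of Theorem \ref{thm:exact} follows the martingale approach to sequential design \cite{FPD,BBG}. The mechanism in Proposition \ref{prop:finite} is analogous to the stochastic collapse of gradient descent \cite{CKYG}.

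\section{Conclusions and Future Works}
\label{sec:concl}

With an unlimited pool of heterogeneous workers, Opt-KG is consistent under the exact posterior and inconsistent under moment matching, even up to inversion. Sampling every instance infinitely often is thus not enough when approximate beliefs also select the sources.

Several questions remain. First, Theorem \ref{thm:main} gives no numerical bound on $u_0$ or on the failure probability, which may be very small under the default priors. Second, we do not know whether Assumption \ref{ass} and the restriction $|u_i|\le u_0$ can be removed. Third, Proposition \ref{prop:finite} uses particular priors, so consistency up to inversion in a fixed finite pool with the default priors is not settled here. Finally, it would be interesting to study the model in which a worker may label each instance only once.

\appendix
\section*{Appendix}

\section*{Proof of Theorem \ref{thm:exact}}

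Write $\E_t=\E(\cdot\mid\calF_t)$, and let $R_t$ be the index of the pair chosen at stage $t$. Each value of the next label has probability at least $p_t=(1-\max_i\E_t|u_i|)/2$. By martingale convergence, $p_t$ has a positive limit almost surely. Each $P_i^t$ is a martingale in $[0,1]$, so
\[
\E\sum_t p_tR_t^2\ \le\ \sum_i\E\sum_t(P_i^{t+1}-P_i^t)^2\ \le\ K .
\]
Hence $R_t\to0$ almost surely.

For an unused worker $j$, we have $P_i^t(j,z)-P_i^t=zy_0\Gamma/(1+zy_0\E_tu_i)$, where
\[
\Gamma=\mathrm{Cov}_t\bigl(\one(u_i\ge0),u_i\bigr)=(1-P_i^t)\,\E_tu_i^++P_i^t\,\E_tu_i^-\ \ge\ \min(\E_tu_i^+,\E_tu_i^-).
\]
One value of $z$ moves $P_i^t$ away from $1/2$, so $R_t\ge y_0\Gamma/2$. Therefore $\min(\E_\infty u_i^+,\E_\infty u_i^-)=0$. Since $u_i\ne0$ almost surely, $P_i^\infty\in\{0,1\}$. It follows that $P_i^t\to\one(u_i\ge0)$ almost surely. \qed

\section*{Properties of the Moment-Matching Update}

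For a belief $\B(a,b)$, let $n=a+b$ and $x=(a-b)/n$. Let $s=(1-x^2)/(n+1)$ be the variance of $u$, and put $J=n^2s$. Note that $J\le n$ and $Js\le1$. Primes denote updated values, and $\Delta$ denotes an increment.

\begin{alemma}\label{lem:update}
For a weight $w\in[-1,1]$, let $g=w/(1+wx)$, $\xi=2xg/(n+2)$, $\zeta=g^2s$ and $Q=1-2\xi-\zeta$. Then $Q>0$ and
\begin{gather}
x'=x+gs,\qquad s'=Qs,\qquad n'=\frac{n(1-\xi)}Q,\qquad J'=J\Bigl(1+\frac{\xi^2+\zeta}{Q}\Bigr),\label{eq:upd}\\
a'-a=\frac{2a(a+1)\,w(1+w)}{(n+1)(n+2)(1+wx)^2Q},\qquad
b'-b=-\frac{2b(b+1)\,w(1-w)}{(n+1)(n+2)(1+wx)^2Q}.\label{eq:ab}
\end{gather}
In particular, $J$ never decreases, and $R^+(i,j)>0$ exactly when $y_j\ne0$.
\end{alemma}

\begin{proof}
The update multiplies the density by $1+g(u-x)$. The third central moment of $u$ is $-4xs/(n+2)$, which gives $x'$ and $s'$. From $ns=1-x^2-s$ we get $n's'=ns(1-\xi)$, which gives $n'$ and $J'$. Substituting into $a'=n'(1+x')/2$ and $b'=n'(1-x')/2$ gives \eqref{eq:ab}. Finally, $I$ increases in $a$ and decreases in $b$, so $I(a',b')-I(a,b)$ has the sign of $w$.
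\end{proof}

Suppose $|x|$ is bounded away from 1 and $n$ is bounded away from 0. Then the lemma gives
\begin{equation}\label{eq:crude}
J\asymp n,\quad \Delta J\asymp w^2,\quad |\Delta x|\asymp |w|/n,\quad |\Delta a|+|\Delta b|=O(|w|),\quad R^+=O(|y|/\sqrt n),
\end{equation}
where $y$ is the worker's mean. The last bound holds because the gradient of $I$ is the covariance of $\one(\theta\ge1/2)$ with $(\log\theta,\log(1-\theta))$, which is $O(n^{-1/2})$.

For $a\ge b$, define the \emph{confidence} $C=\log\bigl(2^naB(a,b)\bigr)$, where $B(\cdot,\cdot)$ is the beta function. The standard recurrence for the incomplete beta function reads $I(a+1,b)-I(a,b)=e^{-C}$. For $0\le x\le1/2$ and $n\ge1$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
C=nD(x)+\tfrac12\log n+O(1),
\end{equation}
where $D(x)=\frac12[(1+x)\log(1+x)+(1-x)\log(1-x)]=\frac{x^2}2(1+O(x^2))$.

Let $\eta>0$ be a small constant that depends only on the worker prior. Call an instance \emph{regular} if $0<x\le\eta$ and $nx^2\ge1/\eta$. Thus $1/n\le\eta x^2$. The implied constants in the next two lemmas do not depend on $\eta$.

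\begin{alemma}\label{lem:instance}
For a regular instance and $w\in[-1,1]$,
\[
\Delta n=w^2+O(\eta),\qquad \Delta(nx)=w+O(x^2),\qquad \Delta C=xw-\tfrac12x^2w^2+O(\eta x^2).
\]
Its index $R^+$ is strictly increasing in $|y|$. For $0<y\le1$ we have $R^+=y\,e^{-C(y)}$, where
\begin{equation}\label{eq:Cy}
C(y)=C-(1-y)\,x\,(1+O(\eta)).
\end{equation}
\end{alemma}

\begin{proof}
Let $\delta(w)$ and $n(w)$ be the updated values of $\delta=a-b$ and $n$. By \eqref{eq:upd}, their increments are smooth functions of $(x,1/n,w)$, and
\[
\delta(w)-\delta=w+O(x^2+1/n),\qquad n(w)-n=w^2+O(x+1/n).
\]
The same error bounds hold for the first two $w$-derivatives, which we denote by dots. The gradient of $C$ in $(a,b)$ is $(\log(1+x),\log(1-x))+O(1/n)$. Hence
\[
\Delta C=\mathrm{artanh}(x)\,\Delta\delta+\tfrac12\log(1-x^2)\,\Delta n+O(1/n),
\]
which proves the three increment formulas.

Under the updated belief, $\phi=\mathrm{artanh}\,u$ has density proportional to $\exp\{\delta(w)\phi-n(w)\ell(\phi)\}$, where $\ell=\log\cosh$. The digamma and trigamma formulas for Beta log-moments give
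\[
\E\phi=x(1+O(\eta)),\qquad \E\ell(\phi)=\tfrac12x^2(1+O(\eta)),\qquad \mathrm{Var}\,\ell(\phi)\le\mathrm{Var}\,\phi=O(\eta x^2).
\]
Let $\E_-$ denote expectation given $\phi<0$. Given this event, $|\phi|$ is stochastically dominated by an exponential variable of mean $1/\delta(w)=O(\eta x)$.

Put $q(w)=\Pr(\phi<0)$, $S_1=\dot\delta\phi-\dot n\ell(\phi)$ and $S_2=\ddot\delta\phi-\ddot n\ell(\phi)$. Differentiating the density gives
\begin{align*}
\dot q/q&=\E_-S_1-\E S_1=-x(1+O(\eta)),\\
\ddot q/q&=\E_-(S_1-\E S_1)^2-\mathrm{Var}\,S_1+\E_-S_2-\E S_2=2x^2(1+O(\eta)).
\end{align*}
Since $\delta(w)>0$ on $[-1,1]$, we have $R^+=q(0)-q(|y|)$, which is strictly increasing in $|y|$. Also, $R^+/y=-\int_0^1\dot q(\lambda y)\,d\lambda$ and $\ddot q/\dot q=-2x(1+O(\eta))$. So $C(y)=-\log(R^+/y)$ has derivative $x(1+O(\eta))$. Weight 1 produces $\B(a+1,b)$, so $C(1)=C$. This proves \eqref{eq:Cy}.
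\end{proof}

Now take a worker's belief, with size $m$, mean $y$ and $J=(1-y^2)m^2/(m+1)$. Let $m_*>0$ solve $J=(1-y_0^2)m_*^2/(m_*+1)$. Since $J$ never decreases, $m_*\ge c^0+d^0$. Define the \emph{surplus}
\[
e=\chi(m)-\chi(m_*),\qquad \chi(m)=m/2+\log m .
\]
It has the same sign as $|y|-y_0$, and it is zero for an unused worker.

\begin{alemma}\label{lem:worker}
Under Assumption \ref{ass}, there is $\kappa\in(0,1/5]$, depending only on the worker prior, such that for $|y|\ge y_0$ and $|w|\le\eta$,
\[
\Delta e=yw+O(w^2)\qquad\text{and}\qquad \Delta e\le yw-\tfrac12y^2w^2-2\kappa w^2 .
\]
\end{alemma}

\begin{proof}
We have $d\chi(m_*)/d\log J=(m_*+1)/2$ and $m_*\le m$. Expanding \eqref{eq:upd}, uniformly in the belief,
\begin{align*}
\Delta\chi(m)&=(m/2+1)(\xi+\zeta)+(m+3/2)\xi^2+O(|w|^3),\\
\Delta\chi(m_*)&=\tfrac12(m_*+1)(\xi^2+\zeta)+O(|w|^3).
\end{align*}
Therefore
\[
\Delta e=yg+\tfrac12\Theta y^2g^2+O(|w|^3),\qquad
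\Theta=\frac{4(2m+2-m_*)}{(m+2)^2}+\frac{(m+1-m_*)J}{m^2y^2}\ \ge0 .
\]
The first term of $\Theta$ is at most $4/(m_*+2)$. Assumption \ref{ass} gives $y_0^2m_*^2>m_*+2$, and so $J=(m_*^2-y_0^2m_*^2)/(m_*+1)<m_*-2$. It follows that
\[
m^2y^2=m^2-J(m+1)=y_0^2m_*^2+(m-m_*)(m+m_*-J)\ \ge\ (m+1-m_*)(m_*+2).
\]
Hence $\Theta\le(4+J)/(m_*+2)<1$. This bound is continuous in $m_*\ge c^0+d^0$ and tends to $1-y_0^2$ at infinity, so its supremum $\Theta_0$ is below 1. Since $yg=yw-y^2w^2+O(|w|^3)$, the lemma holds with $\kappa=y_0^2(1-\Theta_0)/5$.
\end{proof}

When all instances are regular, Lemma \ref{lem:instance} shows that the policy selects a worker with the largest $|y_j|$, which is at least $y_0$. It pairs this worker with an instance minimizing $C_i(|y_j|)$. By \eqref{eq:Cy},
\begin{equation}\label{eq:select}
C_i-2x_i\le C_i(y)\le C_i,\qquad\text{so the selected instance has}\quad C_i\le\min_kC_k+2x_i .
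\end{equation}
A stage is a \emph{dismissal} if the selected worker's $|y_j|$ falls below $y_0$. That worker is not selected again while the instances stay regular. Lemmas \ref{lem:instance} and \ref{lem:worker} give, for either label and with $e^+=\max(e,0)$,
\begin{equation}\label{eq:key}
\Delta e_j^+\ \le\ \Delta C_i-\kappa x_i^2+2x_i\,\one(\text{dismissal}).
\end{equation}
At a dismissal this holds because the left side is nonpositive and the right side is nonnegative.

\section*{Proof of Theorem \ref{thm:main}}

Set $u_0=\eta y_0/3$. For each $i\notin H$, exchange $a_i$ with $b_i$ and change the signs of $u_i$ and of its labels. The policy is invariant under this operation. We may therefore assume that $H=\{1,\dots,K\}$ and that \emph{the $u_i$ take both signs}.

Let $\alpha=\kappa/200$. We will choose constants $\varepsilon\le1/2$, $\beta\le\alpha$ and $A\ge3/\kappa$ in this order. Put $x_i^\pm=(1\pm\varepsilon)|u_i|/y_0$. A state is \emph{balanced at height $\Lambda$} if:
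\begin{enumerate}
\item[(B1)] $0<x_i\le x_i^+-\Lambda^{-1/4}$ and $n_i\le\Lambda^A$ for all $i$;
\item[(B2)] $\min_iC_i=\Lambda$ and $\max_iC_i\le\Lambda+1$;
\item[(B3)] the worker to be selected has $y\ge y_0$ and $e\le\alpha\Lambda$, and every other used worker has $|y_j|<y_0$.
\end{enumerate}

\begin{alemma}\label{lem:reach}
From any priors on the instances, finite label sequences lead to balanced states of arbitrarily large height.
\end{alemma}

\begin{alemma}\label{lem:persist}
The constants can be chosen so that the following holds for large $\Lambda$. Start from a balanced state of height $\Lambda$, with any true reliability for the selected worker. With probability $1-O(\Lambda^{-1/3})$, the policy reaches a balanced state of height at least $(1+\beta)\Lambda$. On the way there is at least one dismissal, and $x_i>0$ and $n_ix_i^2\ge\Lambda$ hold throughout for all $i$.
\end{alemma}

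These lemmas imply the theorem. Every finite label sequence has positive probability, so we may start from a height $\Lambda$ as large as we like. Apply Lemma \ref{lem:persist} repeatedly. The failure probabilities form a geometric series with sum $O(\Lambda^{-1/3})<1$. If no application fails, every $x_i$ stays positive, and $n_ix_i^2\to\infty$. So $H_T=H$, and $I(a_i,b_i)\to1$ by Chebyshev's inequality. Every instance is labeled infinitely often and every selected worker is eventually dismissed. Hence every instance is labeled by infinitely many workers.

\subsection*{Proof of Lemma \ref{lem:reach}}

Let $\gamma=1/2-\kappa/4$ and $\bar x(n)=\min(1/2,n^{-\gamma})$. By Lemma \ref{lem:update}, the selected worker always has $y\ne0$. Choose each label so that the weight $zy$ is positive if the selected instance has $x<\bar x(n)$, and negative otherwise. We study the resulting infinite sequence of states.

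\emph{All $n_i$ tend to infinity.} Before moment matching, the updated density is a mixture of $\B(a+1,b)$ and $\B(a,b+1)$. So $x'$ lies between $(nx-1)/(n+1)$ and $(nx+1)/(n+1)$. The mean moves up only from below $1/2$ and down only from above 0, and $n\ge J$ is bounded below. Hence $|x_i|$ stays bounded away from 1, and \eqref{eq:crude} applies.

If some $J_i$ were bounded, the index of instance $i$ with an unused worker would be bounded below by compactness. An instance $k$ that is selected infinitely often would then always be selected with $|y|\ge c\sqrt{n_k}$, for some $c>0$. This bounds $n_k$ above and $\Delta J_k$ below, which is impossible.

\emph{All instances become regular.} For large $n$, an update moves $x$ toward the target by an amount of order $|w|/n$, while the target moves by only $O(|w|n^{-1-\gamma})$. Also $\sum|w|/n=\infty$, because $\sum\Delta J/J=\infty$. So $x$ crosses the target infinitely often. A crossing overshoots by $O(1/n)$, and the next crossing occurs before $n$ changes by more than $O(1)$. Thus
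\[
x_i=n_i^{-\gamma}+O(1/n_i),\qquad C_i=(\tfrac12+o(1))\,n_i^{\kappa/2}.
\]
Eventually all instances are regular, and each label increases $n_i$ by a positive amount at most 2.

\emph{The confidences equalize.} Let $f(n)$ be the confidence at size $n$ and mean $n^{-\gamma}$. The gradient of $C$ gives $C_i=f(n_i)+o(1)$ and $f'(n)=(1/2-\gamma+o(1))n^{-2\gamma}>0$. So each $C_i$ is eventually nondecreasing up to $o(1)$. Apply \eqref{eq:select} at the last selection of the instance with the largest confidence. This yields $\max_iC_i-\min_iC_i\to0$. Hence (B1) and (B2) hold at all late stages, with $\Lambda=\min_iC_i\to\infty$.

\emph{New workers keep being hired.} Comparison with $\frac12\int n^{-2\gamma}dn$ shows that the sum of $x_{i_t}^2$ over the stages so far is at least $(2/\kappa-o(1))\sum_iC_i$. If there were only finitely many dismissals, summing \eqref{eq:key} would give $\sum_je_j^+\to-\infty$. So there are infinitely many, and unused workers are selected at arbitrarily late stages. At such a stage every used worker has $|y_j|<y_0$, by the tie-breaking rule. This gives (B3). \qed

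\subsection*{Proof of Lemma \ref{lem:persist}}

Count stages from the given state, and let $\hat x_i,\hat n_i$ be the initial values. Superscripts denote time, and $y^t,e^t$ refer to the worker selected at stage $t$. Define the \emph{level} and the \emph{lag} by
\[
L^t=\max\Bigl(\Lambda+1,\ \max_{r\le t}\min_iC_i^r\Bigr),\qquad W^t=e^t+\sum_i(L^t-C_i^t).
\]
Let $\tau$ be the first time at which one of the following holds:
\begin{center}
(i) $L^t\ge(1+\beta)\Lambda$;\quad (ii) some $n_i^t\ge2\hat n_i$;\quad (iii) $W^t>2\alpha\Lambda$;\quad (iv) some $x_i^t>x_i^+$.
\end{center}
We will show that, with high probability, only (i) holds at $\tau$. Implied constants may depend on everything except $\Lambda$ and the starting state. Those in terms containing $\eta$ depend only on the worker prior.

\paragraph{Preliminary bounds.}
The following hold by induction for $t\le\tau$:
\begin{equation}\label{eq:box}
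0.9\Lambda\le n_i^tD(x_i^t)\le1.1\Lambda,\qquad \hat x_i/3\le x_i^t\le3\hat x_i,\qquad C_i^t\le L^t+12\hat x_i\le L^t+1 .
\end{equation}
Indeed, the last bound follows from \eqref{eq:select} and $|\Delta C_i|\le2x_i$. Before $\tau$ it gives $C_i^t\ge L^t-2\alpha\Lambda-K$. The first two bounds then follow from \eqref{eq:stirling} and (ii). Together with (iv), they show that all instances are regular and $n_ix_i^2\ge\Lambda$. The bounds remain valid for any fixed number of stages after $\tau$.

Each label raises $n_i$ by an amount in $[y_0^2/2,2]$. So instance $i$ receives $O(\hat n_i)$ labels before $\tau$, and $\tau=O(\Lambda^A)$. At time 0, and at every time at which $L$ increases, all $C_i$ are at least $L-1$.

For a time window inside $[0,\tau]$, let $F$ be the sum of $x_{i_t}^2$ over its stages, and let $V$ be the sum of $x_{i_t}$ over its dismissals. Then $F=O(\Lambda)$, and summing \eqref{eq:key} gives
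\begin{equation}\label{eq:energy}
\Delta W+\kappa F\le K\Delta L+2V .
\end{equation}

We condition on $u$ and reveal a worker's true $v$ when the worker is first selected. The label then has conditional mean $u_iv$. We use the following consequence of Ville's inequality and a union bound.
\begin{quote}
($*$) Let $Y_1,Y_2,\dots$ be an adapted sequence of $O(\Lambda^A)$ terms with $\E(e^{Y_l}\mid\text{past})\le1$. With probability $1-O(1/\Lambda)$, every sum of consecutive terms is at most $O(\log\Lambda)$.
\end{quote}

The increment of $x_i$ has conditional mean $s_iy(u_iv-x_iy)/(1-x_i^2y^2)$. This is nonpositive when $x_i\ge|u_i|/y_0$. The squared increments before $\tau$ sum to $O(1/\hat n_i)=O(1/\Lambda)$. By Doob's inequality, with probability $1-O(\Lambda^{-1/3})$, for all $i$ and $t\le\tau$,
\begin{equation}\label{eq:barrier}
x_i^t\le\max(\hat x_i,|u_i|/y_0)+\Lambda^{-1/3}\le x_i^+-\bigl((1+\beta)\Lambda\bigr)^{-1/4}.
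\end{equation}

\paragraph{Step 1: switching between instances raises the level.}
A \emph{visit} is a maximal run of stages on one instance. For a window, let $X$ be the sum of $\hat x_i$ over the visits that start in it, where $i$ is the visited instance. We claim that with probability $1-O(1/\Lambda)$, in every window,
\begin{equation}\label{eq:visits}
X\le B_1\Delta L+O(\log\Lambda),
\end{equation}
where $B_1$ depends only on $K$ and $y_0$.

For this step, order the instances so that $\hat x_1\ge\dots\ge\hat x_K$. Consider a visit to $i$ that starts at $t$ and is followed at $t'\le\tau$ by a visit to $i'$. Put
\[
\Gamma=\min_{k>i}C_k^t(y^t)-C_i^t(y^t)\ge0,\qquad Z=C_i^{t'}-C_i^t+13\hat x_{i'}\one(i'<i),
\]
with $\Gamma=\infty$ if $i=K$. By \eqref{eq:select} and \eqref{eq:box},
\[
C_i^{t'}\ge C_i^{t'}(y^{t'})\ge C_{i'}^t(y^{t'})\ge C_i^t+\Gamma\one(i'>i)-6\hat x_i-6\hat x_{i'} .
\]
So $Z\ge-12\hat x_i$ always, and $Z\ge\hat x_i$ if $i'<i$ or $\Gamma\ge13\hat x_i$.

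Suppose $\Gamma<13\hat x_i$. By \eqref{eq:select}, the visit has ended once $C_i$ has risen by more than $25\hat x_i$. Choose $k_0$ so that a simple random walk reaches $80/y_0$ within $k_0$ steps with probability at least $1-y_0/1000$. During $k_0$ stages, $x_i$ and the selected worker's $y$ change by relative amounts $O(k_0\eta)$. This includes dismissals, which happen only when $y$ is within $O(\eta)$ of $y_0$. So during this part of the visit, $C_i$ changes by $x_i^ty^t$ times the sum of the labels, up to $O(k_0^2\eta)\hat x_i$. The labels are within total variation distance $k_0\eta$ of fair coins. For small $\eta$, the visit therefore lasts more than $k_0$ stages with probability at most $y_0/500$.

Suppose the visit lasts at most $k_0$ stages and $i'>i$. By \eqref{eq:Cy}, $C_k(y)-C_k$ varies by $O(k_0\eta)\hat x_i$ during the visit, for $k=i$ and $k=i'$. Instance $i$ is preferred to $i'$ at each stage of the visit, and $i'$ is preferred at $t'$. Hence $C_i^{t'}\ge C_i^r-O(k_0\eta)\hat x_i$ for all $r\in[t,t']$. Taking $r=t$ and $r=t+1$ gives
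\[
Z\ge\Bigl(\frac{y_0}3\one(\text{the first label is }+1)-O(k_0\eta)\Bigr)\hat x_i .
\]
We now fix $\eta$ small in terms of $k_0$ and the worker prior. The cases above define a variable $\tilde Z\le Z$, determined by the state at $t$ and at most $k_0$ stages of the visit, with
\[
|\tilde Z|\le12\hat x_i,\qquad \E(\tilde Z\mid\text{past})\ge y_0\hat x_i/10 .
\]

Take weights $\omega_i\propto(y_0/520)^i$ that sum to one, and let $\Pi=\sum_i\omega_iC_i$. Apply ($*$) along the visits to $Y=\lambda\omega_i(y_0\hat x_i/20-\tilde Z)$, with a small constant $\lambda$. For $i'<i$ we have $13\omega_i\le y_0\omega_{i'}/40$, so the extra term in $Z$ can be charged to the next visit. Between any two starts of visits we obtain
\begin{equation}\label{eq:Pi}
\Delta\Pi\ge\frac{y_0\omega_K}{40}X-O(\log\Lambda).
\end{equation}

It remains to compare $\Pi$ with $L$. Always $\Pi\le L+1$. Let a visit start at $t$. Let $r\le t$ be the last time at which $L$ increased, or 0 if there is none, and let $r'$ be the first start of a visit at or after $r$. At most one instance changes between $r$ and $r'$, and another one is preferred to it at $r'$. So all $C_k^{r'}\ge L^t-2$. By \eqref{eq:Pi}, $\Pi^t\ge L^t-O(\log\Lambda)$. Now \eqref{eq:Pi} implies \eqref{eq:visits}.

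\paragraph{Step 2: bounding the dismissals.}
Call a stage $t$ on instance $i$ \emph{early} if $n_i^tD(x_i^-)<L^t$. Applying \eqref{eq:stirling} at the last increase of $L$, or at time 0, gives $n_i^t\ge(L^t-O(\log\Lambda))/D(x_i^+)$ for $t<\tau$. Each label raises $n_i$ by at least $y_0^2/2$. So the number of early stages in a window is at most
\begin{equation}\label{eq:early}
B_0(\varepsilon\Lambda+\Delta L)+O(\log\Lambda),
\end{equation}
where $B_0$ depends only on $K$, $u$ and $y_0$. Fix $\varepsilon$ so that $2B_0\varepsilon\le\alpha/8$.

During a visit, $L$ rises by at most 1, because another instance is unchanged. Hence, if stage $t$ is not early, then for the rest of the visit
\[
n_iD(x_i)\le L^t+2-\tfrac12\log n_i+O(1)\le L^t\le n_iD(x_i^-),
\]
that is, $x_i\le x_i^-$.

We claim that a new worker hired in this remaining part of the visit has probability at least $p>0$ of not being dismissed before the visit ends or $\tau$ occurs. Here $p$ does not depend on $\Lambda$, $\beta$ or $A$. With a fixed positive probability, the worker has $u_iv\ge(1-\varepsilon/2)|u_i|$. Condition on this, let $c_0$ be a small constant, and distinguish two cases.

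If $\hat x_i\le c_0|u_i|$, Lemma \ref{lem:worker} shows that $\Delta e=O(\hat x_i)$ has conditional mean at least $c\hat x_i$, with $c>0$. So $\exp(-\lambda e/\hat x_i)$ is a supermartingale for a small constant $\lambda$. With probability at least $1/3$, the first label makes $e\ge y_0\hat x_i/6$. After that, $e$ ever becomes negative with probability at most $\exp(-\lambda y_0/6)<1$.

If $\hat x_i>c_0|u_i|$, put $y_1=(1+y_0)/2$. Consider the labels that are $+1$ when $y<y_1$ and $-1$ otherwise. They cause no dismissal and keep $y$ away from 1. By \eqref{eq:crude}, for any $J_1$, a bounded number of them brings the worker to $y\ge y_1-O(\eta)$ and $J\ge J_1$. This label sequence has probability bounded below. By \eqref{eq:upd} and $Js\le1$, each later update satisfies
\[
(\Delta y)^2=\zeta s\le\zeta/J\le2(1/J-1/J').
\]
So the later squared increments sum to at most $2/J_1$. The drift of $y$ has the sign of $u_iv-x_iy$. Since $x_i\le x_i^-$, the drift is nonnegative on $[y_0,\,y_0(1-\varepsilon/2)/(1-\varepsilon)]$. A dismissal thus requires the martingale part of $y$ to move by a fixed amount. For large $J_1$, Doob's inequality bounds the probability of this by $1/2$. This proves the claim.

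Consequently, the number $N$ of dismissals at non-early stages of a visit satisfies $\Pr(N>l\mid\text{past})\le(1-p)^l$. Apply ($*$) along the visits to $Y=\hat x_i(pN/4-B_2)$, with $B_2$ large in terms of $p$. This bounds the non-early part of $V$ by $(12B_2/p)X+O(\log\Lambda)$. Combining with \eqref{eq:energy}, \eqref{eq:visits} and \eqref{eq:early}, we get, with probability $1-O(1/\Lambda)$ and in every window,
\begin{equation}\label{eq:master}
\Delta W+\kappa F\le B\,\Delta L+\alpha\Lambda/8+O(\log\Lambda).
\end{equation}
The constant $B$ does not depend on $\beta$ or $A$. Fix $\beta$ with $B\beta\le\alpha$, and then $A$ with $(1+\beta)^A\ge2$.

\paragraph{Step 3: the level stalls while the lag is large.}
A \emph{tenure} is the run of stages served by one worker, whose true parameter is $v$. Call instance $k$ \emph{opposed} if $u_kv\le0$. Since the $u_k$ take both signs, every tenure has an opposed instance. Put $\nu_k=\hat x_k/(\hat x_k+|v|)$ if $k$ is opposed, and $\nu_k=1$ otherwise.

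When $k$ is labeled, $\Delta C_k=O(\hat x_k)$ has conditional mean $x_kyu_kv-x_k^2y^2/2+O(\eta x_k^2)$. This mean is at least $-O(x_k^2/\nu_k)$. If $k$ is opposed, it is also at most $-cx_k^2/\nu_k$, with $c>0$. So ($*$) applies to $Y=-\Delta C_k-B_3x_k^2/\nu_k$ for large $B_3$, and to $Y=\lambda\one(k\text{ opposed})\Delta C_k/\nu_k$ for small $\lambda$. With probability $1-O(1/\Lambda)$, in every window inside a tenure,
\begin{equation}\label{eq:tenure}
-\Delta C_k\le O(F/\nu_k+\log\Lambda)\ \text{ for all }k,\qquad
\Delta C_k\le O(\nu_k\log\Lambda)\ \text{ for opposed }k .
\end{equation}
When $L$ increases it equals $\min_kC_k$, and always $C_k\le L+12\hat x_k\le L+24\nu_k$. So during a tenure $L$ rises by $O(\nu_k\log\Lambda)$ for each opposed $k$. Since an opposed instance exists and all $\nu_k\le1$, this bound holds for \emph{every} $k$.

Now take a window throughout which $W\ge\alpha\Lambda/2$, and a complete tenure in it during which $L$ rises. At the last rise, all $C_k\ge L$. At the end of the tenure the new worker has $e=0$, so some $k$ has $C_k\le L-\alpha\Lambda/(2K)$. By \eqref{eq:tenure}, this tenure has $F\ge c'\nu_k\Lambda$ with $c'>0$. Hence $L$ rises during it by $O(F\log\Lambda/\Lambda)$. Sum over the complete tenures, use $F=O(\Lambda)$, and add the two incomplete ones. We conclude that
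\begin{equation}\label{eq:stall}
\Delta L=O(\log\Lambda)\quad\text{in every window throughout which }W\ge\alpha\Lambda/2 .
\end{equation}

\paragraph{Step 4: conclusion.}
All the events above hold together with probability $1-O(\Lambda^{-1/3})$. We work on their intersection. By \eqref{eq:barrier}, (iv) does not hold at $\tau$.

By \eqref{eq:master} and \eqref{eq:stall}, $W$ rises by at most $\alpha\Lambda/4$ in any window throughout which $W\ge\alpha\Lambda/2$. Also $W^0\le\alpha\Lambda+K$, and $W$ changes by $O(1)$ per stage. So $W\le\frac54\alpha\Lambda+O(1)$, which rules out (iii).

Since $W\ge-K$, applying \eqref{eq:master} to $[0,\tau]$ gives $\kappa F\le3\alpha\Lambda$, and so $F<\Lambda/18$. But (ii) would require $F\ge(\hat n_i/2)(\hat x_i/3)^2\ge\Lambda/18$. Hence only (i) holds at $\tau$.

The level increases at $\tau$, so (B2) holds at height $L^\tau\ge(1+\beta)\Lambda$. Condition (B1) follows from \eqref{eq:barrier} and $n_i^\tau<2\Lambda^A\le(L^\tau)^A$. Since $L$ has risen by at least $\beta\Lambda-1$, \eqref{eq:stall} shows that $W<\alpha\Lambda/2$ at some time. Therefore $e^\tau\le W^\tau+K\le\frac34\alpha\Lambda+O(1)$, which gives (B3). Finally, $L$ rises by only $O(\log\Lambda)$ in one tenure, so a dismissal has occurred. \qed

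\end{document}
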